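# Nearly Sharp Bounds on Marginal Treatment Effects With Misreported Treatment: An Optimal Extension of the Linear Programming Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the linear programming method for bounding marginal treatment effects ($MTE$) to a misreported treatment, and shows that the cost of the extension is optimal up to a constant in the exponent. Let $b$ be the Lipschitz constant of the marginal treatment responses, $\alpha$ the misreporting rate and $\rho$ the tolerance with which the data are matched. Put $\Lambda=\min\{b\alpha/\rho,\sqrt{b/\rho}\}$. Bounds that are sharp up to $\rho$ can be obtained from $\rho^{-C}e^{C\Lambda}$ linear programs, however many values the instrument and the covariates take. Exponentially many programs in $\Lambda$ are necessary, even with a binary outcome, a binary instrument and one covariate. In that setting it is NP-hard to decide whether the sign of the $MTE$ is identified.

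## 1 Introduction

This paper determines what it takes to extract the information that the data contain about the $MTE$ when the instrument is discrete and the treatment is misreported.

With a correctly reported treatment, Mogstad, Santos and Torgovitsky (2018) obtain the bounds from two linear programs. Their method needs the propensity score, which misreporting leaves unidentified. Acerenza (2024) singles out this obstacle and offers two responses. One is a set of analytical bounds under a Lipschitz condition, which he notes are not sharp. The other is to repeat the linear programs over a grid of propensity scores. That grid has one dimension for each instrument–covariate cell, and it comes with no guarantee of covering the identified set.

We call bounds *$\rho$-sharp* if they contain the identified set and each endpoint comes from a model that satisfies every assumption and matches the data to within $\rho$. The cost of such bounds is governed by the index

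$$\Lambda=\min\Big\{\frac{b\alpha}{\rho},\ \sqrt{\frac b\rho}\Big\}.$$

Theorem 1 obtains $\rho$-sharp bounds from at most $\rho^{-C}e^{C\Lambda}$ linear programs of polynomial size. This number does not depend on how many propensity scores are unknown. The same programs describe the whole $MTE$ curve.

Theorem 2 is the converse. The identified set can split into exponentially many separated parts, so no convex reformulation improves the order of the exponent. Under the exponential time hypothesis, no algorithm of any kind does. The problem is NP-hard however small the positive misreporting rate is.

The results carry over to inference. Theorem 1 gives finite-sample confidence sets. Theorem 2 gives designs in which a sample of polynomial size reveals the sign of the effect, while no valid polynomial-time procedure detects it in all of them unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### Related literature

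*Misreported treatments.* Kreider et al. (2012) bound average effects. Ura (2018) and Tommasi and Zhang (2024) bound local average effects. Acerenza, Ban and Kédagni (2021) study the reporting model used here, with sharp bounds on the local effect for a binary instrument and $MTE$ bounds for a continuous one. The closest paper is Acerenza (2024), whose smoothness condition follows Kim et al. (2018). We use his model with the separable covariates of his Section 4, a specification also used by Brinch, Mogstad and Wiswall (2017).

*Bounds when selection is not identified.* Kamat, Norris and Pecenco (2026) take a union of linear programs over a finite-dimensional selection parameter. Ura and Zhang (2024) use the relaxation of McCormick (1976), which in general gives an outer set. Duarte et al. (2024) apply branch and bound to discrete causal models. We are not aware of a method for the present problem that approaches the sharp set at a cost polynomial in the number of cells.

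*Computational limits.* Zhu (2018) proves NP-hardness for instrumental variable quantile regression, and Meza (2026) for an example with a mismeasured network. Boushehrian et al. (2026) show that analytical instrumental variable bounds need exponentially many linear terms. These results concern other models.

Two of our tools are borrowed. Guessing one factor of a product coarsely and then solving a linear program is an idea of Arora, Karger and Karpinski (1999). Our counting of smooth functions follows Kolmogorov and Tikhomirov (1959).

### Outline of the paper

Section 2 sets up the model. Section 3 derives the two theorems, Section 4 applies them to inference, and Section 5 concludes. The appendix proves two lemmas and treats the case without covariates.

## 2 Analytical Framework

The model is

$$
\begin{cases}
Y=Y_1D+Y_0(1-D),\\
D=1\{V\le p(Z,X)\},\\
D^*=D(1-\varepsilon)+(1-D)\varepsilon .
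\end{cases}\tag{1}
$$

The researcher sees $(Y,D^*,Z,X)$. The potential outcomes lie in $[0,1]$, and $\varepsilon\in\{0,1\}$ indicates a false report. The instrument takes values $z_1,\dots,z_K$. The covariate takes values in a finite set $\mathcal X\subset\mathbb R^r$, where $r$ is fixed. Each of the $J=K|\mathcal X|$ cells has positive probability.

**Object of interest:** Let $m_d(v,x)=E[Y_d\mid V=v,X=x]$. We study $m=(m_0,m_1)$, and in particular $MTE(v^*,x)=m_1(v^*,x)-m_0(v^*,x)$.

**Assumption 1 (Random assignment).** Given $X$, the instrument is independent of $(Y_0,Y_1,V,\varepsilon)$, and $V$ is uniform on $[0,1]$.

**Assumption 2 (Known order).** $p(z_1,x)\le\dots\le p(z_K,x)$ for every $x$.

**Assumption 3 (Smoothness).** $m_d(v,x)=f_d(v)+\beta_d'x$, where $f_d$ is $b$-Lipschitz for a known $b\in(0,1]$.

**Assumption 4 (Misreporting).** $P(\varepsilon=1\mid X=x)\le\alpha$ for every $x$, for a known $\alpha\in[0,1]$.

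Misreporting may depend arbitrarily on $(Y_0,Y_1,V,X)$. A *structure* is a latent distribution and a propensity score satisfying these assumptions. Let $\mathcal M$ be the convex set of $[0,1]$-valued pairs $m$ satisfying Assumption 3.

The data are the array $P$ that lists, for each cell, the three moments

$$q=E[D^*\mid z,x],\qquad s=E[YD^*\mid z,x],\qquad g=E[Y\mid z,x].$$

For any array $P$ with entries in $[0,1]$, define

$$\Theta_\eta(P)=\{m:\ m\text{ comes from a structure whose moments are all within }\eta\text{ of }P\}.$$

For a binary outcome these moments determine the conditional distribution of the data, so $\Theta_0(P)$ is the sharp identified set. For other outcomes it is the set identified by conditional means, as in Mogstad, Santos and Torgovitsky (2018).

An interval for $MTE(v^*,x)$ is **$\rho$-sharp** if it contains every value attained on $\Theta_0(P)$ and its endpoints are attained on $\Theta_\rho(P)$. Inputs to algorithms are rational, and "polynomial" means polynomial in the input length and $1/\rho$. The letter $C$ denotes constants depending only on $r$.

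**Example 1.** In the food stamp application of Acerenza (2024), $Y$ indicates food insecurity, $D^*$ is reported receipt, and $Z$ indicates that vehicles are exempt from the asset test. A natural scalar $X$ is income relative to the poverty line. Each income level adds two unknown propensity scores.

### Identification breakdown

Fix $x$ and put $G(p)=\int_0^pm_1\,dv+\int_p^1m_0\,dv$. In each cell $|p-q|\le\alpha$, and

$$g=G(p)=G(q)+MTE(q,x)\,(p-q)+O(b\alpha^2).\tag{2}$$

The middle term is a product of two unknowns, and both theorems come from it. Since $|p-q|\le\alpha$, knowing $m$ to within $\rho/\alpha$ makes the product linear up to an error of order $\rho$. Lipschitz curves can be covered at that precision by $e^{O(b\alpha/\rho)}$ shapes.

In the other direction, data that force $g\ne G(q)$ can allow a positive and a negative $MTE(q,x)$ while excluding zero. Such binary choices can be placed along the whole curve and tied to one another.

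## 3 Identification results

Throughout, $0\le\eta\le\rho\le1/2$ and $\rho>0$. Population bounds correspond to $\eta=0$. Positive $\eta$ is used for inference.

### From approximate solutions to exact structures

Linearization leaves a small error at each instrument value. We first show that these errors can be removed without adding up over the $K$ values.

Fix $x$. A *type* is a value $(y_0,y_1,e)\in\{0,1\}^3$ of $(Y_0,Y_1,\varepsilon)$. A *table* is a sequence of vectors indexed by types,

$$0=W_0\le W_1\le\dots\le W_{K+1},$$

such that $W_{K+1}$ has total mass one and mass at most $\alpha$ on $e=1$. Let $p_k$ be the total mass of $W_k$.

At $z_k$ we regard the mass $W_k$ as treated and $W_{K+1}-W_k$ as untreated. Through (1), this defines the moments of the table, which are linear in $W$. Let $A_{dk}$ be the mass of $W_k$ on $y_d=1$, and $B_k$ its mass on $y_0=y_1=1$.

Define

$$\phi_0=m_0,\quad\phi_1=m_1,\quad\phi_L=(m_0+m_1-1)^+,\quad\phi_U=\min\{m_0,m_1\},$$

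and $I_i(v)=\int_0^v\phi_i(m(t,x))\,dt$ for $i\in\{0,1,L,U\}$. A table *fits* an array of numbers $(I_{ik})$ *with slack* $\sigma$ if, for all $d$ and $k$ and all $j<k$,

$$|A_{dk}-I_{dk}|\le\sigma,\qquad I_{Lk}-I_{Lj}-2\sigma\le B_k-B_j\le I_{Uk}-I_{Uj}+2\sigma.\tag{3}$$

Changing each $I_{ik}$ by at most $\gamma$ adds at most $\gamma$ to the slack. The table *fits $m$* if it fits the array $I_{ik}=I_i(p_k)$.

**Lemma 1.**

*(a) Every structure has, for each $x$, a table with the same moments that fits its $m$ with slack zero.*

*(b) Let $m\in\mathcal M$, and suppose that for each $x$ some table fits $m$ with slack $\sigma$. Then there is a structure with responses exactly $m$ whose moments are within $18\sigma$ of those of the tables.*

*Proof.* (a) Replace $Y_d$ by $1\{U\le Y_d\}$, with $U$ an independent uniform variable. This changes neither $m$ nor the moments. Let $W_k$ record, given $X=x$, the probability of each type jointly with $V\le p(z_k,x)$. The Fréchet bounds $\phi_L\le P(Y_0=Y_1=1\mid V,X)\le\phi_U$ give (3).

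(b) Keep the propensity scores $p_k$. Set $B'_0=0$, and let $B_k'$ be the point nearest to $B_k$ in

$$B'_{k-1}+[\,I_{Lk}-I_{L,k-1},\ I_{Uk}-I_{U,k-1}\,].$$

Suppose $B_k'<B_k$, and let $j<k$ be the last index with $B'_j\ge B_j$. Every step from $j$ to $k$ used the upper endpoint, so

$$B'_k=B'_j+I_{Uk}-I_{Uj}\ge B_k-2\sigma.$$

The case $B_k'>B_k$ is symmetric. Hence $|B'_k-B_k|\le2\sigma$.

On $(p_{k-1},p_k]$, choose a convex combination of $\phi_L$ and $\phi_U$ with integral $B'_k-B'_{k-1}$, and use it as $P(Y_0=Y_1=1\mid V,X)$. This defines binary potential outcomes with means $m$.

For $y\in\{0,1\}^2$, let $\Pi_k'(y)$ be the resulting probability of $\{(Y_0,Y_1)=y,\ V\le p_k\}$, and let $\Pi_k(y)=W_k(y,0)+W_k(y,1)$. For $y=11,01,10,00$ these differ by at most $2\sigma,3\sigma,3\sigma,4\sigma$. Thus $\|\Pi'_k-\Pi_k\|_1\le12\sigma$.

It remains to assign the false reports. Let $F_y$ interpolate the points $(\Pi_k(y),W_k(y,1))$ linearly and be constant after the last one. Its slopes lie in $[0,1]$. We can therefore choose misreporting probabilities on each interval so that the new table has $W'_k(y,1)=F_y(\Pi'_k(y))$. Total misreporting does not increase.

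Both $F_y(t)$ and $t-F_y(t)$ are nondecreasing, so $\|W_k'-W_k\|_1=\|\Pi'_k-\Pi_k\|_1\le12\sigma$. At $z_k$, the joint law of type and treatment is $(W_k,W_{K+1}-W_k)$. It moves by at most $36\sigma$ in $\ell_1$, so the probability of any event moves by at most $18\sigma$. ∎

Both constructions below use a small number $\gamma$ and a grid in $[0,1]$ of mesh at most $\gamma/6$. The grid contains $0$, $1$, $v^*$, the multiples of $\gamma$ and every observed $q$. The grid values of members of $\mathcal M$ form a polytope, because linear interpolation preserves Assumption 3.

Let $S_i$ be the trapezoidal approximation to $I_i$. Each $\phi_i(m)$ is $2b$-Lipschitz in $v$, so $|S_i-I_i|\le\gamma/3$ on the grid. The sums $S_0,S_1$ are linear in the grid values. Forward increments of $S_L$ are convex and those of $S_U$ are concave. Upper bounds on the former and lower bounds on the latter become linear constraints once auxiliary variables for $\phi_L,\phi_U$ are added at the grid points.

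### Bounds at a coarse tolerance

Put $a=\alpha+\eta$ and suppose $\rho\ge108\,ba^2$. Set

$$\gamma=\rho/36,\qquad\delta=\min\{1,\rho/(216a)\}.$$

We first list *pilot* functions $\bar m$ such that every $m\in\mathcal M$ is uniformly within $\delta$ of one of them. Write $m_d(v,x)=[f_d(v)-f_d(0)]+m_d(0,x)$.

* The bracket is within $\delta/2$ of one of $e^{C(1+b/\delta)}$ piecewise linear paths with slopes in $\{0,\pm b\}$.
* The last term is affine in $x$, with values in $[0,1]$. Choose a simplex of maximal volume in the affine hull of $\mathcal X$, with vertices in $\mathcal X$. By Cramer's rule, each $x\in\mathcal X$ has barycentric coordinates in $[-1,1]$. It suffices to round the values at the vertices to multiples of $\delta/(2r+2)$.

This gives at most $(C/\delta)^{2r+2}e^{Cb/\delta}$ pilots.

For each $x$, put $\bar q_k=\max_{j\le k}q_j$, with $\bar q_0=0$ and $\bar q_{K+1}=1$. A table with moments within $\eta$ of $P$ has $|p_k-q_k|\le a$. Since $p_k$ is nondecreasing, it also has $|p_k-\bar q_k|\le a$. Define

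$$\tilde I_{ik}=S_i(\bar q_k)+\phi_i(\bar m(\bar q_k,x))\,(p_k-\bar q_k).\tag{4}$$

Let $\mathcal C_{\bar m}$ be the set of $m\in\mathcal M$ such that, for every $x$:

1. $m$ is within $\delta$ of $\bar m$ at the points $\bar q_k$;
2. some table has moments within $\eta$ of $P$ and fits $\tilde I$ with slack $\gamma$.

The coefficient on $p_k$ in (4) is known, and the $\bar q_k$ are ordered. These conditions therefore form a linear system in which the propensity scores are among the unknowns.

Under condition 1,

$$|\tilde I_{ik}-I_i(p_k)|\le\frac\gamma3+\int_0^a(2\delta+2bt)\,dt=\frac\gamma3+2a\delta+ba^2\le\gamma.\tag{5}$$

By Lemma 1(a) and (5), each $m\in\Theta_\eta(P)$ belongs to some $\mathcal C_{\bar m}$. Conversely, if $m\in\mathcal C_{\bar m}$, its tables fit $m$ with slack $2\gamma$. Lemma 1(b) then gives $m\in\Theta_{\eta+\rho}(P)$.

In this range $ba/\rho\le\sqrt{b/\rho}$, and always $ba/\rho\le b\alpha/\rho+1$. Hence $b/\delta\le C(\Lambda+1)$, and there are at most $\rho^{-C}e^{C\Lambda}$ systems.

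### Bounds at a fine tolerance

Now suppose $\rho<108\,ba^2$. The remainder in (2) is no longer negligible, so we guess the integrals $I_i$ themselves. Appendix A shows that this can be done for all covariate values at once.

**Lemma 2.** *Let $1/\gamma\ge2$ be an integer. There is a list of at most $\gamma^{-C}e^{C\sqrt{b/\gamma}}$ arrays $\hat I_i(v,x)\in\gamma\mathbb Z\cap[0,1]$, indexed by $v\in\gamma\mathbb Z\cap[0,1]$ and $x\in\mathcal X$, such that every $m\in\mathcal M$ satisfies $\max_{i,v,x}|I_i-\hat I_i|\le\gamma$ for one of them. The list can be produced in time $e^{C\sqrt{b/\gamma}}$ times a polynomial in $1/\gamma$ and the input length.*

Take $1/\gamma=\lceil1004/\rho\rceil$. *Retain* an array $\hat I$ if, for every $x$, some table with entries in $\gamma\mathbb Z$ has moments within $\eta+50\gamma$ of $P$ and fits $(\hat I_i(p_k,x))$ with slack $50\gamma$.

Retention can be checked separately for each $x$ in polynomial time. Scan $k=0,\dots,K+1$ with the state

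$$W_k,\quad W_{K+1},\quad\min_{j\le k}\{B_j-\hat I_U(p_j)\},\quad\max_{j\le k}\{B_j-\hat I_L(p_j)\}.\tag{6}$$

There are $\gamma^{-O(1)}$ states, and each state determines which choices of $W_{k+1}$ are allowed.

For a retained array, let $\mathcal C_{\hat I}$ be the set of $m\in\mathcal M$ satisfying, for all $x$ and all multiples $v\le v'$ of $\gamma$,

$$
\begin{aligned}
|S_d(v)-\hat I_d(v)|&\le2\gamma\qquad(d=0,1),\\
S_L(v')-S_L(v)&\le\hat I_L(v')-\hat I_L(v)+4\gamma,\\
S_U(v')-S_U(v)&\ge\hat I_U(v')-\hat I_U(v)-4\gamma .
\end{aligned}
$$

This is again a linear system.

Let $m\in\Theta_\eta(P)$, and take its array from Lemma 2 and its tables from Lemma 1(a). Round the table entries down to $\gamma\mathbb Z$, and give the missing mass of $W_{K+1}$ to the type $(0,0,0)$. Each $W_k$ moves by at most $16\gamma$ in $\ell_1$, and each $p_k$ by at most $8\gamma$. The $I_i$ are $1$-Lipschitz, so the rounded tables show that the array is retained. Also $m\in\mathcal C_{\hat I}$.

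Conversely, let $m\in\mathcal C_{\hat I}$ for a retained array. The tables that led to retention fit $m$ with slack $53\gamma$. Lemma 1(b) gives a structure with moments within $\eta+50\gamma+18\cdot53\gamma\le\eta+\rho$ of $P$.

In this range $\sqrt{b/\rho}\le11\,ba/\rho$, so $\sqrt{b/\rho}\le11(\Lambda+1)$. The two constructions together prove the first theorem.

**Theorem 1.** *Under Assumptions 1–4, for every $P$ there are at most $\rho^{-C}e^{C\Lambda}$ convex sets $\mathcal C_j$ such that*

$$\Theta_\eta(P)\ \subseteq\ \bigcup_j\mathcal C_j\ \subseteq\ \Theta_{\eta+\rho}(P).$$

*Each is defined within $\mathcal M$ by a linear system of polynomial size in the grid values of $m$ and auxiliary variables. For $\eta=0$, minimizing and maximizing $MTE(v^*,x)$ over these systems gives $\rho$-sharp bounds. The total time is $e^{C\Lambda}$ times a polynomial.*

**Remark 1.** One may also impose monotonicity in $v$, the sign restriction $m_1\le m_0$, or $\beta_0=\beta_1$. These are linear in the grid values, and Lemma 1(b) leaves $m$ unchanged. The same systems bound the average treatment effect, up to the trapezoidal error.

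**Remark 2.** The set $\mathcal M$ and the set of tables are compact, and (3) is a closed condition. By Lemma 1, the sets $\Theta_\rho(P)$ are compact and decrease to $\Theta_0(P)$. If the model is correct, $\rho$-sharp bounds therefore converge to the sharp ones as $\rho\to0$.

**Remark 3.** The pilots need only cover $\Theta_\eta(P)$, and only at the points $\bar q_k$. If preliminary bounds locate $m$ there to within $\delta$, then (5) shows that a single system achieves a tolerance of order $a\delta+ba^2$.

### Why fewer programs cannot suffice

We now encode logical constraints in the signs of the $MTE$. A *formula* is a conjunction of clauses, each a disjunction of three literals. We read a positive sign as "true". Appendix B proves the following.

**Lemma 3.** *Let $0<\alpha\le1/50$ and $c_0=10^{-10}/32$. Take a formula in variables $\xi_0,\xi_1,\dots$, and let $n$ be the number of clauses plus twice the number of variables. If $n\le c_0\Lambda$, one can construct in polynomial time an array $P$, with $K=2$, $r=1$ and $J=O(n)$, and points $v_0=1/2,v_1,\dots$, with these properties.*

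*(a) Every satisfying assignment is the sign pattern of $(MTE(v_i,0))_i$ in some structure with binary outcomes and moments exactly $P$. In that structure $|MTE(1/2,0)|=b/100$.*

*(b) For every $m\in\Theta_\rho(P)$, the numbers $MTE(v_i,0)$ are nonzero, their signs satisfy the formula, and $|MTE(1/2,0)|\ge b/2500$.*

First apply the lemma to $M$ variables and no clauses. All $2^M$ sign patterns occur in $\Theta_0(P)$. By (b), a convex subset of $\Theta_\rho(P)$ contains only one pattern.

Next take any formula with $M\ge1$ clauses. Add a new variable $\xi_0$, and replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by

$$(\ell_1\vee\ell_2\vee\zeta)\wedge(\neg\zeta\vee\ell_3\vee\xi_0),$$

with a fresh variable $\zeta$. The new formula has $n\le12M$. It can always be satisfied with $\xi_0$ true. It can be satisfied with $\xi_0$ false exactly when the original formula is satisfiable. With $c=c_0/12$, we obtain the converse to Theorem 1.

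**Theorem 2.** *Let $0<\alpha\le1/50$. The following hold with a binary outcome, a binary instrument and a scalar covariate.*

1. *There is a data distribution $P$ for which every family of convex sets with $\Theta_0(P)\subseteq\bigcup_j\mathcal C_j\subseteq\Theta_\rho(P)$ has at least $2^{\lfloor c\Lambda\rfloor}$ members.*
2. *Any formula with $1\le M\le c\Lambda$ clauses can be converted in polynomial time into a data distribution $P$ generated by the model. If the formula is satisfiable, the identified set of $MTE(1/2,0)$ contains both $b/100$ and $-b/100$. Otherwise $MTE(1/2,0)\ge b/2500$ throughout $\Theta_\rho(P)$.*

The lower endpoint of a $\rho$-sharp interval is thus negative exactly when the formula is satisfiable. The gap between the two cases does not shrink with $\rho$ or $\alpha$.

The exponential time hypothesis (ETH) implies that, for some $c_1>0$, satisfiability of formulas with $M$ clauses cannot be decided in time $2^{c_1M}$ times a polynomial (Impagliazzo, Paturi and Zane, 2001). For fixed $b$ and $\alpha$, the choice $\rho=b(c/M)^2$ gives $\Lambda=M/c$ for large $M$. This yields the following.

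**Corollary 1.** *Fix $b\in(0,1]$ and $\alpha\in(0,1/50]$. Deciding whether the sign of the $MTE$ is identified is NP-hard. Unless $\mathrm P=\mathrm{NP}$, $\rho$-sharp bounds cannot be computed in polynomial time. Under ETH there is $c'>0$ such that they cannot be computed in time $e^{c'\Lambda}$ times a polynomial.*

The other branch of $\Lambda$ is tight in the same sense. Taking $\alpha=M^{-2}$ and $\rho=cb\alpha/M$ gives $\Lambda=b\alpha/\rho=M/c$ for large $M$.

**Remark 4.** The structures in Lemma 3(a) have $\beta_0=\beta_1=0$, misreporting rate exactly $\alpha$, and interior, strictly ordered propensity scores. Theorem 2 therefore survives the corresponding restrictions in Acerenza (2024). It does not rely on a vanishing first stage, since the reported first stage is at least $0.04$ at every covariate value.

## 4 Application: inference on the $MTE$ when participation is misreported

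Suppose each cell contains $N$ independent observations, and let $\hat P$ be the array of sample means. Put

$$\eta=\sqrt{\log(120J)/(2N)},$$

and assume $\eta\le1/2$. By Hoeffding's inequality, all $3J$ sample means are within $\eta$ of $P$ with probability at least $0.95$.

Let $\hat\Theta$ be the union given by Theorem 1 for $\hat P$ with $\rho=\eta$. On that event,

$$\Theta_0(P)\subseteq\Theta_\eta(\hat P)\subseteq\hat\Theta\subseteq\Theta_{2\eta}(\hat P)\subseteq\Theta_{3\eta}(P).$$

**Corollary 2.** *In every finite sample as above, $\Theta_0(P)\subseteq\hat\Theta\subseteq\Theta_{3\eta}(P)$ with probability at least $0.95$. The set $\hat\Theta$ is computed in time*

$$\exp\big(C\min\{b\alpha N^{1/2},\ b^{1/2}N^{1/4}\}\big)$$

*times a polynomial. The time is polynomial whenever $b\alpha=O(N^{-1/2}\log N)$.*

Now fix $b$ and $\alpha$ as in Corollary 1, and consider its designs. A sample size $N$ polynomial in $M$ makes $3\eta\le\rho$. For an unsatisfiable formula, $\hat\Theta$ then shows that $MTE(1/2,0)\ge b/2500$ with probability at least $0.95$.

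For a satisfiable formula, the true value may be $-b/100$. Any interval with $95\%$ coverage over the model then lies in $(0,\infty)$ with probability at most $0.05$. Samples can be simulated from $P$, so a fast procedure with power would decide satisfiability in randomized polynomial time.

**Corollary 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every polynomial-time $95\%$ confidence interval there are designs in which it establishes a positive $MTE$ with probability below $1/2$, while $\hat\Theta$ does so from the same sample with probability at least $0.95$.*

## 5 Conclusions

The linear programming approach to the $MTE$ extends to a misreported treatment without a search over propensity scores. Up to an additive term of order $\log(1/\rho)$, the logarithm of the number of programs required is of order $\min\{b\alpha/\rho,\sqrt{b/\rho}\}$. The two parameters that researchers vary in a sensitivity analysis thus also determine its cost.

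These are worst-case growth rates, and our constants are far from optimized. The lower bound uses covariates, and Appendix C shows that without them the bounds can be approximated in polynomial time. For non-binary outcomes we have used conditional means only, and the full outcome distribution may give tighter bounds.

## Supporting Information

### A Proof of Lemma 2

We have $\phi_d=m_d^+$ and $\phi_U=m_1-(m_1-m_0)^+$. Each $I_i$ is therefore one of four functions of the form $\Phi(v,t(x))$, or a difference of two of them, where

$$\Phi(v,t)=\int_0^v(f(v')-t)^+\,dv'.$$

Here $f$ is $2b$-Lipschitz with $f(0)=0$, and $t$ is affine with values in $[-1,1]$ on $\mathcal X$. The function $\Phi$ is $1$-Lipschitz in $t$. As in Section 3, $(C/\gamma)^{r+1}$ choices approximate $t$ well enough. It remains to approximate $\Phi$ uniformly in $(v,t)$.

Let $n=\lceil C\sqrt{b/\gamma}\rceil$, and replace $f$ by $v\mapsto nf(v/n)/(2b)$. The new function is $1$-Lipschitz on $[0,n]$, and errors in its $\Phi$ are multiplied by $2b/n^2$ on returning to the original scale. So it suffices to describe a record, with $e^{O(n)}$ possible values, from which the new $\Phi$ is recovered to within an absolute constant.

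*Integer times and levels.* Let $a_i=\lfloor f(i)\rfloor$ and $F(i)=\int_0^if$. Record $a_i$ and $\lfloor F(i)\rfloor$ for $i\le n$. Given the earlier entries, each has $O(1)$ possible values.

Call an integer pair $(i,j)$ *near* if $|j-a_i|\le2$. Record $\lfloor\Phi(i,j)\rfloor$ for the $5n$ near pairs with $i\ge1$.

For any $i\ge1$ and integer $j$, let $i'<i$ be the last time at which $(i',j)$ is near, or $i'=0$ if there is none. Then

$$\big|\Phi(i,j)-\Phi(i',j)-\big(F(i)-F(i')-j(i-i')\big)^+\big|\le1.\tag{7}$$

Indeed, the left side is zero if $f-j$ has constant sign on $[i',i]$. This holds when $i-i'\ge2$, because each point of the interval is then within $1$ of an integer where $|f-j|>2$. In the remaining case the interval has length one and $|f-j|\le1$ on it.

By (7), each new entry has $O(1)$ possibilities. Also, every $\Phi(i,j)$ is recovered within $O(1)$ from one earlier entry or from $\Phi(0,j)=0$, so errors do not accumulate.

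*Fractional levels.* For a dyadic interval $Q$ of length $2^{-\ell}\le1$, let $H_Q$ be the tent of height one on $Q$. The Faber–Schauder expansion writes $\Phi(i,\cdot)$ as its linear interpolant at the integers minus $\sum_QC_Q(i)H_Q$. The coefficient is the average of the values at the endpoints of $Q$ minus the value at its midpoint, namely

$$C_Q(i)=\tfrac12\int_0^i\operatorname{dist}(f(v),\mathbb R\setminus Q)\,dv.$$

Round $C_Q(i)$ down to a multiple of $(3/4)^\ell$. At any point at most one tent of each length is nonzero, so the total error is at most $4$.

Each $C_Q$ is nondecreasing in $i$, and $\sum_{|Q|=2^{-\ell}}C_Q(n)\le n2^{-\ell}$. The rounded coefficients at scale $\ell$ therefore make at most $k_\ell=\lfloor n(2/3)^\ell\rfloor$ unit jumps in total.

A jump at time $i$ requires $Q\subseteq[a_i-1,a_i+2]$, which leaves $3n2^\ell$ possible pairs $(i,Q)$. Record the multiset of jumps. The number of possibilities at scale $\ell$ is at most

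$$\binom{3n2^\ell+k_\ell}{k_\ell}\le(7e\cdot3^\ell)^{\,n(2/3)^\ell}.$$

The product over $\ell$ is $e^{O(n)}$.

*Fractional times.* With $i=\lfloor v\rfloor$, we have $\Phi(v,t)=\Phi(i,t)+(v-i)(a_i-t)^++O(1)$.

All records can be enumerated and decoded directly. Choose the constants so that the error in $I_i$ is at most $\gamma/2$, and round to the nearest point of $\gamma\mathbb Z\cap[0,1]$. ∎

### B Proof of Lemma 3

Set

$$\kappa=10^{-5},\qquad\mu=0.1,\qquad h=\frac\kappa{16n},\qquad w=\min\{\alpha/2,\ \kappa h\}.$$

The condition $n\le c_0\Lambda$ implies

$$\rho\le\kappa bhw.\tag{8}$$

#### The design

*Sites.* Each variable has a left site and a right site, and each clause has one site. A site has a center $v$ and a width $h_v$. The left site of $\xi_0$ has center $1/2$ and width $1/100$. All other sites have width $h$. Their centers are

* $0.54+8hi$ for left sites,
* $0.59+8hi$ for clause sites,
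* $0.64+8hi$ for right sites,

with distinct indices $1\le i\le n$ within each group. The points $v_i$ of the lemma are the centers of the left sites.

The *anchors* are the points $v$ and $v+h_v$ of each variable site, and $v\pm4h$ of each clause site.

Each covariate value carries two triples $(q,s,g)$, one for each instrument value. We use two kinds of pairs.

*Calibration pairs.* Define

$$\mathsf U(u)=(u-\alpha,\ \mu u-\alpha,\ \mu),\qquad\mathsf O(u)=(u+\alpha,\ \mu u+\alpha,\ \mu).$$

For each anchor $u$, include the pairs $(\mathsf U(u),\mathsf U(3/4))$ and $(\mathsf O(u),\mathsf O(3/4))$.

*Comparison pairs.* Let $\lambda_v=bw(h_v-w)$. A *probe* of site $v$ at level $j\in\{-1,0,1\}$ is the triple

$$\big(u+3w-\alpha,\ \ \mu(u+w)+j\lambda_v/2-\alpha+2w,\ \ \mu+j\lambda_v\big),\tag{9}$$

with $u=v$. In a *shifted* probe, $u=v+w$.

For each variable and each $j=\pm1$, include the pair that probes first its left site and then its right site, both at level $j$.

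For each clause, let $\chi_i=1$ if its $i$th literal is unnegated and $\chi_i=-1$ otherwise. Include three pairs:

| Probe at $z_1$ | Probe at $z_2$ |
|---|---|
| left site of literal 1, level $-\chi_1$ | clause site, level $-1$ |
| left site of literal 2, level $-\chi_2$ | clause site, level $1$ |
| clause site, level $0$, shifted | right site of literal 3, level $\chi_3$ |

Assign all these pairs to distinct covariate values in $[0,\rho]$, one of which is $0$. Repeat one calibration pair at $x=1$. This defines $P$.

#### Proof of (a)

For $H>0$, let $\psi_H$ be the odd function with

$$
\psi_H(t)=\begin{cases}bt(H-t),&0\le t\le H,\\ -b(t-H)(3H-t)^2/(4H),&H\le t\le3H,\\0,&t\ge3H.\end{cases}
$$

It is continuously differentiable, with $|\psi_H'|\le bH=\psi_H'(0)$ and $|\psi_H''|\le2b$. Also $\psi_{h_v}(w)=\lambda_v$.

Take a satisfying assignment. At both sites of each variable, place $\psi_{h_v}(\cdot-v)$ if the variable is true, and its negative if it is false. At each clause site, choose a true literal and place

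* $\psi_h(\cdot-v)$ if it is the first,
* $-\psi_h(\cdot-v)$ if it is the second,
* $\psi_h(\cdot-v-2w)$ if it is the third.

These functions have disjoint supports, and their sum $\Psi$ vanishes at the anchors. For all $x$, put

$$m_1=\mu+\Psi'/2,\qquad m_0=\mu-\Psi'/2.$$

Then $m\in\mathcal M$, $|m_d-\mu|\le0.005$, and $MTE=\Psi'$ has the required values. Moreover

$$\int_0^pm_1=\mu p+\Psi(p)/2,\qquad G(p)=\mu+\Psi(p).$$

For a calibration pair, use the propensity scores $(u,3/4)$. To obtain $\mathsf U$, let a mass $\alpha$ of those with $V\le1/4$ and $Y_1=1$ misreport. To obtain $\mathsf O$, use those with $V>3/4$ and $Y_0=1$. Each group has mass $\mu/4\ge\alpha$.

For a probe, choose $p=v+\theta w$ with $\Psi(p)=j\lambda_v$ as follows. At a variable site, take $\theta=j$ if the variable is true and $\theta=-j$ otherwise. At a clause site, take $\theta=j$, $-j$ or $j+2$ in the three cases above.

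The offset $o=p-u$ then lies in $[-w,3w]$. The two offsets of a pair that links a variable's sites are equal. For the three pairs of a clause, the values of $(o_1,o_2)/w$ are:

| Chosen literal | First pair | Second pair | Third pair |
|---|---|---|---|
| first | $(-1,-1)$ | $(\pm1,1)$ | $(-1,\pm1)$ |
| second | $(\pm1,1)$ | $(-1,-1)$ | $(-1,\pm1)$ |
| third | $(\pm1,1)$ | $(\pm1,3)$ | $(1,1)$ |

Thus $o_1\le o_2$ in every comparison pair. Put $F_k=(3w-o_k)/2$, so that $2w\ge F_1\ge F_2\ge0$.

Let a mass $\alpha-2w$ of those with $V\le1/4$ and $Y_1=1$ misreport. Spread further misreporting masses $2w-F_1$, $F_1-F_2$ and $F_2$ uniformly over $(1/4,p_1]$, $(p_1,p_2]$ and $(p_2,1]$. Give these further misreporters mean $\mu$ for both potential outcomes. Their density is below $1/2$, so the outcome probabilities of truthful respondents can be chosen in $[0,1]$ to preserve $m$.

At $z_k$, false positives have mass $F_k$ and false negatives have mass $\alpha-F_k$. Hence

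$$q=p_k-\alpha+2F_k,\qquad s=\mu p_k+\frac{j\lambda_v}2-(\alpha-2w)-\mu(2w-F_k)+\mu F_k.$$

Since $p_k+2F_k=u+3w$, these agree with (9), as does $g$. ∎

#### Proof of (b)

Take any structure with moments within $\rho$ of $P$. Since $0,1\in\mathcal X$, we have $|\beta_d|\le1$. The responses at $x\in[0,\rho]$ are therefore within $\rho$ of those at $x=0$. From now on $m$ and $G$ refer to $x=0$.

Put $T(p)=\int_0^p(1/2-m_1)$. For every triple with $x\le\rho$, the true propensity score $p$ satisfies

$$|p-q|\le\alpha+\rho,\qquad|T(p)-(q/2-s)|\le\alpha/2+3\rho,\qquad|G(p)-g|\le2\rho.\tag{10}$$

The middle inequality compares $E[(1/2-Y)D]$ with $E[(1/2-Y)D^*]$. Only compliers change their report with the instrument, so each pair also satisfies

$$p_2-p_1\ge q_2-q_1-2\rho.\tag{11}$$

*Step 1: $T$ is increasing near the sites.* For $\mathsf U(3/4)$, (10) gives $0.7\le p\le0.75+\rho$ and $T(p)\ge0.3-3\rho$. Thus

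$$\int_0^{0.7}m_1\le p/2-T(p)\le0.075+3.5\rho<0.08.$$

If $m_1(v)\ge0.4$ at some $v\in[0.4,0.7]$, then $b\le1$ would give $\int_{v-0.4}^vm_1\ge0.08$. Therefore

$$0.1\le T'\le0.5\quad\text{on }[0.4,0.7].\tag{12}$$

By (10), the propensity scores of all probes and all anchor triples lie in this interval.

*Step 2: the anchors.* For $\mathsf O(u)$, (10) gives $p\ge u-\rho$ and $T(p)\le0.4u+3\rho$. By (12),

$$T(u)\le0.4u+3.5\rho.\tag{13}$$

For $\mathsf U(u)$, (10) gives $p\le u+\rho$ and $T(p)\ge0.4u-3\rho$. With (12) and (13), this forces $|p-u|\le65\rho$. Since $|G'|\le1$,

$$|G(u)-\mu|\le67\rho.\tag{14}$$

*Step 3: probes stay near their sites.* Write the propensity score of a probe as $p=v+\theta w$. We claim that $|\theta|\le20$. The first inequality in (10) gives $\theta\le5$. If $w=\alpha/2$, it also gives $\theta\ge-2$.

Suppose instead that $w=\kappa h$. By (9) and (10),

$$T(p)\ge0.4u-0.6w-\lambda_v/2-3\rho\ge0.4v-w.$$

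The center $v$ is an anchor or the midpoint of the anchors $v\pm4h$. Since $T'$ is $b$-Lipschitz, (13) gives

$$T(v)\le0.4v+3.5\rho+8bh^2\le0.4v+w.$$

Now (12) gives $\theta\ge-20$.

*Step 4: each variable site has a definite sign.* Define

$$\nu=\frac{MTE(v,0)}{bh_v},\qquad\omega=\frac{G(v)-\mu}{bh_vw}.$$

The derivative $G'=MTE(\cdot,0)$ is $2b$-Lipschitz. By Taylor's formula, (8) and (10), a probe at level $j$ satisfies

$$|\omega+\nu\theta-j|\le\frac{401bw^2+2\rho}{bh_vw}\le403\kappa.\tag{15}$$

At a variable site, (14) at $v$ gives $|\omega|\le67\kappa$. Using (14) also at $v+h_v$, with Taylor's formula, gives

$$|\nu|\le1+\frac{134\rho}{bh_v^2}\le1+134\kappa^2.$$

Hence $|\nu\theta-j|<0.005$ for its probes, all of which have $j=\pm1$. It follows that

$$|\nu|\ge1/25,\qquad|\theta|\ge0.99,\qquad\operatorname{sign}\theta=j\operatorname{sign}\nu.\tag{16}$$

In particular, $|MTE(1/2,0)|\ge b/2500$.

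*Step 5: the signs satisfy the formula.* By (11), the offsets $o=p-u$ of a comparison pair satisfy $o_2/w\ge o_1/w-2\kappa$. If the two sites of a variable had different signs, (16) would contradict this for one of $j=\pm1$. The signs therefore define an assignment.

Let $\theta_{-1},\theta_0,\theta_1$ belong to the three probes of a clause site. By (15), $\nu\theta_{-1}<\nu\theta_0<\nu\theta_1$. So $\theta_0$ lies between $\theta_{-1}$ and $\theta_1$.

Suppose all three literals were false. The first two pairs would give $\theta_{-1},\theta_1\ge0.99-2\kappa$. The third would give $\theta_0-1\le-0.99+2\kappa$. Then $\theta_0$ would lie below both $\theta_{-1}$ and $\theta_1$, a contradiction. ∎

### C Identification without covariates

**Proposition 1.** *Suppose there are no covariates and $\Theta_0(P)\neq\emptyset$. For any $K$, one can compute in polynomial time an interval that contains every value of $MTE(v^*)$ on $\Theta_0(P)$ and whose endpoints are within $\rho$ of values attained on $\Theta_\rho(P)$.*

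*Proof.* If $b\le\rho$, then $\Lambda\le1$ and Theorem 1 applies. Otherwise let $1/\gamma=\lceil1004/\rho\rceil$.

Call $m\in\mathcal M$ a *lattice pair* if it is linear between consecutive multiples of $\gamma$ and takes values in $b\gamma\mathbb Z$ at them. Rounding down and interpolating puts a lattice pair within $2\gamma$ of any member of $\mathcal M$.

For a lattice pair, define $\hat I_i$ by left Riemann sums with step $\gamma$, rounding each value of $\phi_i$ down to $\gamma\mathbb Z$. These sums lie in $\gamma^2\mathbb Z$. They are within $3\gamma$ of the integrals of the lattice pair, and within $7\gamma$ of those of the pair it approximates.

Retain a lattice pair if its $\hat I$ passes the test in Section 3. The rounding argument there shows that the approximation of every $m\in\Theta_0(P)$ is retained. Lemma 1(b) shows that every retained pair lies in $\Theta_\rho(P)$.

To optimize over retained pairs, scan $v$ from left to right, choosing $W_k$ when $v=p_k$. Add to the state (6) the current $v$, $k$, $m(v)$ and $\hat I(v)$, and the value of $MTE(v^*)$ once $v^*$ has been passed. Since $b>\rho$, there are polynomially many states. Find the smallest and largest reachable values, and widen the resulting interval by $4\gamma$ on each side. ∎
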